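# A tight oracle lower bound for Lipschitz pseudomonotone variational inequalities in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the optimal worst-case residual for variational inequalities with a pseudomonotone, $L$-Lipschitz cost mapping and a solution within distance $R$ of the starting point. In dimension at least a constant times $N^5$, every deterministic or randomized method using $N$ evaluations leaves, on some problem, a residual of at least $cLR/\sqrt N$ with probability at least $9/10$. Here $c>0$ is an absolute constant. The hard problems are unconstrained and single-valued. The projection and contraction step attains this order, even for multivalued mappings. Hence the rate $LR/N$ that Halpern anchoring gives for monotone mappings does not extend to pseudomonotone ones.

**Keywords:** multivalued variational inequality, pseudomonotone mapping, projection method, Halpern iteration, oracle complexity.

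## 1 INTRODUCTION

Fix a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and a mapping $F:H\to2^H$ with nonempty closed convex values. We consider the problem

$$\text{find } x^*\in C,\ w^*\in F(x^*)\ \text{ with }\ \langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{MVI}$$

The quality of $x\in C$ is measured by $\operatorname{res}(x)=\operatorname{dist}(0,F(x)+N_C(x))$, where $N_C$ is the normal cone. If $C=H$ and $F$ is single-valued, this is $\|F(x)\|$.

The extragradient method [3] and the projection and contraction method [4] are standard solvers. In [2], the latter is combined with approximate projections and Halpern iteration for pseudomonotone Lipschitz mappings. The paper [1] adds fixed point constraints and studies strong convergence, without a rate. We ask how fast any method can be under the assumptions of [1].

Let $L$ be the Lipschitz constant, $R$ the initial distance to a solution, and $N$ the number of evaluations of $F$. For monotone equations, anchoring gives the optimal residual $O(LR/N)$; see [6, 7]. For pseudomonotone mappings, extragradient methods give $O(LR/\sqrt N)$; see [5]. The best lower bound known to us for this class is the bound $\Omega(LR/N)$ inherited from monotone problems.

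Related lower bounds concern other classes: nonconvex functions [8], quasar-convex functions [9], and monotone operators whose local Lipschitz constant grows with their norm [10]. The difficulty here is that pseudomonotonicity constrains every pair of points, while the mapping must remain Lipschitz with a constant independent of $N$.

We close the gap by proving the lower bound $\Omega(LR/\sqrt N)$, with no logarithmic loss. It holds for $C=H$ and with the identity as fixed point mapping. It therefore applies to Algorithm 3.1 of [1] for all parameter choices, and to every algorithm that might replace it.

We borrow the hiding of a chain in a random frame from [8, 12], and the smoothing of a maximum by infimal convolution from [11]. The new ingredient is a nested family of convex sets whose normals form a Lipschitz field and reveal a bounded number of directions per evaluation.

Section 2 fixes the model and recalls the upper bound. Section 3 gives the construction and the lower bound.

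## 2 PRELIMINARIES

We write $a_+=\max\{a,0\}$, and $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. A dot denotes differentiation in the parameter $t$.

**Definition 2.1.** The mapping $F$ is

(i) *pseudomonotone* if $\langle u,x'-x\rangle\ge0$ implies $\langle u',x'-x\rangle\ge0$ whenever $u\in F(x)$ and $u'\in F(x')$;

(ii) *$L$-Lipschitz* if the Hausdorff distance between $F(x)$ and $F(x')$ is at most $L\|x-x'\|$.

**Definition 2.2.** An *$N$-evaluation method* knows $C,L,R$ and a starting point $x^0$. It evaluates $F$ at $N$ successive points of $H$ and returns a point $\hat x$. Each of these points is an arbitrary Borel function of the earlier answers and a random seed.

**Lemma 2.3** (see [13, 14])**.** *Let $\Delta\subset\mathbb R^n$ be compact and convex, $f:\Delta\to\mathbb R$ continuous and convex, $U:\mathbb R^n\to\mathbb R^d$ a linear isometry, and $a>0$. Put*

$$e(x)=\min_{z\in\Delta}\{a\|x-Uz\|^2+f(z)\}.$$

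*The minimizer $p(x)$ is unique, and both $p$ and $x\mapsto x-Up(x)$ are nonexpansive. The function $e$ is convex, with $\nabla e(x)=2a(x-Up(x))$. If $f=f_t$, with $f_t$ and $\dot f_t$ jointly continuous in $(t,z)$, then $e_t$ is $C^1$ in $t$ and $\dot e_t(x)=\dot f_t(p_t(x))$.*

The next estimate is of a known type. It concerns Steps 1 and 2 of Algorithm 3.1 in [1], with exact projections and no anchor.

**Lemma 2.4.** *Let $F$ be pseudomonotone and $L$-Lipschitz, and let (MVI) have a solution $x^*$ with $\|x^0-x^*\|\le R$. For $N\ge2$, a deterministic $N$-evaluation method achieves $\operatorname{res}(\hat x)\le7LR/\sqrt N$.*

*Proof.* Put $\lambda=1/(2L)$, take $u^k\in F(x^k)$, and set

$$y^k=P_C(x^k-\lambda u^k),\quad v^k=P_{F(y^k)}(u^k),\quad d^k=x^k-y^k-\lambda(u^k-v^k).$$

Then $d^k/\lambda\in v^k+N_C(y^k)$, so we may stop if $d^k=0$. Otherwise put $x^{k+1}=x^k-\rho_kd^k$, where $\rho_k=\langle d^k,x^k-y^k\rangle/\|d^k\|^2$.

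From $\|d^k-(x^k-y^k)\|\le\|x^k-y^k\|$ we get $\rho_k\ge1/2$. Pseudomonotonicity gives $\langle d^k,y^k-x^*\rangle\ge0$. Hence

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac14\|d^k\|^2 .$$

After $\lfloor N/2\rfloor\ge N/3$ iterations, the point $y^k$ with smallest $\|d^k\|$ has residual at most $4LR\sqrt{3/N}$. ∎

## 3 THE LOWER BOUND

Our cost mappings will be single-valued and satisfy the following conditions.

**B1.** $F$ is pseudomonotone and $L$-Lipschitz on $H$.

**B2.** $F$ has a zero within distance $R$ of $x^0$.

**B3.** $x^k\rightharpoonup x$ implies $F(x^k)\to F(x)$.

With $S_j=I$, these imply assumptions A1–A4 of [1].

We first work at a fixed scale. Put $B=3\cdot10^6+24$ and $c_0=48^8$, and let $n\ge B$. Define

$$\Delta=\{y\in\mathbb R^n:1\ge y_1\ge\dots\ge y_n\ge0\},$$

with the convention $y_i=0$ for $i>n$. The parameter $t$ ranges over $[0,n]$, and $s=\lceil t\rceil$.

The construction uses two convex functions. The function $E_t$ pushes the first $s$ coordinates towards $1$, and keeps the cost mapping away from zero. The bounded function $A_t$ makes the level sets retreat even where $E_t$ does not change, which is what gives Lipschitz continuity.

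**Construction 3.1.**

*Step 1.* For $1\le j\le n$, put $r_j=2^j$ and

$$v_{j,s}(y)=\Big(\sum_{i\le s}(1-r_j^{-1}-y_i)_+^2\Big)^{1/2}.$$

Starting from $E^{n+1}_t=0$, define for $j=n,\dots,1$

$$W^j_t(y)=e^{-r_j}\int_0^t\big(e^{v_{j,\lceil\theta\rceil}(y)}-1\big)\,d\theta+\exp\big(E^{j+1}_t(y)-50\big),$$

$$E^j_t(y)=\min_{z\in\Delta}\big\{r_j^{-2}\|y-z\|^2+W^j_t(z)\big\}.$$

Denote the minimizer by $\pi^j_t(y)$. Set $E_t=E^1_t$ and $\Omega_t=\{y\in\Delta:E_t(y)\le100\}$.

*Step 2.* A *window* is a set $I=\{b-k+1,\dots,b\}$ with integers $1\le k\le b$. Put

$$\ell_I(y)=\frac{1+k^{-1/8}}k\sum_{i\in I}y_i,\qquad q_I(t)=\max\Big\{b+k+c_0-t,\ \frac{k+c_0}2\Big\}.$$

For nonnegative nonincreasing $y\in\mathbb R^n$, define

$$G_t(y)=\sup_I\frac{1-\ell_I(y)}{q_I(t)},\qquad A_t(y)=\int_1^2G_t(\kappa y)\,\frac{d\kappa}{\kappa^3}.$$

*Step 3.* Let $u_1,\dots,u_n$ be orthonormal in $\mathbb R^d$, and let $Uy=\sum_iy_iu_i$. Put

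$$h_t(y)=E_t(y)+A_t(y)+\frac1n\sum_{i=1}^ny_i,\qquad Q(t,x)=\min_{y\in\Delta}\Big\{\tfrac12\|x-Uy\|^2+h_t(y)\Big\}.\tag{1}$$

Denote the minimizer by $y(t,x)$. Let $\tau(x)$ be the largest $t$ with $Q(t,x)\le4$, and let $\tau(x)=0$ if there is none.

*Step 4.* Put $\varrho=(\sqrt n+4)^2$, $\psi(a)=\int_0^a\min\{1,\theta_+\}\,d\theta$, and

$$\Phi(t,x)=Q(t,x)+\varrho\,\psi\Big(\frac{\|x\|^2-Q(t,x)}\varrho-1\Big).$$

The cost mapping is the partial gradient

$$F(x)=(\nabla_x\Phi)(\tau(x),x)=(1+\sigma)x-(1-\sigma)Uy(\tau(x),x),\tag{2}$$

where $\sigma=\sigma(x)\in[0,1]$ is the corresponding value of $\psi'$. The term containing $\psi$ only serves to make distant evaluations uninformative.

**Lemma 3.1.** *The function $E_t(y)$ is nonnegative, jointly continuous, convex in $y$ and nondecreasing in $t$. On $\Delta$ it depends only on $y_1,\dots,y_s$. Also $E_0\le1$ on $\Delta$, and $E_t(1,\dots,1)\le1$. For $y\in\Omega_t$:*

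*(i) there is $y'\in\Delta$ with $\|y-y'\|\le50$ and $E_t(y')\le1$;*

*(ii) $1-y_i\le20(s-i+1)^{-1/4}$ for $i\le s$;*

*(iii) if $t$ is not an integer, $y'\in\Omega_t$ and $\|y-y'\|\le1$, then*

$$\dot E_t(y)-\dot E_t(y')\lesssim\big(\dot E_t(y)+(1-y_s)^{18}\big)\|y-y'\|.$$

*Proof.* Nonnegativity, continuity, convexity, monotonicity in $t$ and the two bounds by $1$ follow by downward induction on $j$. We now drop the subscript $t$.

Both $W^j$ and $E^j$ have the following property on $\Delta$:

$$y'_i\ge y_i\ \text{ for all } i\le s\quad\Longrightarrow\quad f(y')\le f(y).\tag{3}$$

It clearly passes from $E^{j+1}$ to $W^j$. To pass from $W^j$ to $E^j$, let $z=\pi^j(y)$. Put $z'_i=\max\{z_i,y'_i\}$ for $i\le s$, and $z_i'=y_i'$ for $i>s$. Then $z'\in\Delta$, $W^j(z')\le W^j(z)$ and $\|y'-z'\|\le\|y-z\|$, as required.

Property (3) gives the dependence on the first $s$ coordinates. Taking $y'=y$ and using uniqueness of the minimizer also gives $\pi^j(y)\ge y$ coordinatewise.

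If $E^j(y)\le100$ and $z=\pi^j(y)$, then

$$\|y-z\|\le10r_j,\qquad E^{j+1}(z)\le55,\qquad v_{j,s}(z)\le r_j+6\le4r_j.\tag{4}$$

For the last bound, when $s\ge1$, use $e^{v_{j,s-1}(z)}-1\le100e^{r_j}$ and $v_{j,s}\le v_{j,s-1}+1$. By Lemma 2.3, $E^j$ is therefore $(20/r_j)$-Lipschitz on $\{y\in\Delta:E^j(y)\le100\}$.

(i) We show by downward induction that every point with $E^j\le100$ lies within $25\cdot2^j$ of a point of $\Delta$ with $E^j\le1$. This is trivial for $j=n+1$.

For $j\le n$, let $z=\pi^j(y)$. The induction hypothesis gives $\bar z$ with $\|z-\bar z\|\le50r_j$ and $E^{j+1}(\bar z)\le1$. The point $z'=0.9z+0.1\bar z$ satisfies

$$\|z-z'\|\le5r_j,\qquad E^{j+1}(z')\le50,\qquad v_{j,s}(z')\le9r_j.$$

Raise to $1-r_j^{-1}$ those of the first $s$ coordinates of $z'$ that lie below this value, and call the result $y'\in\Delta$. The integral in $W^j(y')$ vanishes, so (3) gives $E^j(y')\le W^j(y')\le1$. Finally, $\|y-y'\|\le(10+5+9)r_j$.

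(ii) Put $y^0=y$ and $y^j=\pi^j(y^{j-1})$. By (4),

$$v_{j,s}(y)\le10(r_1+\dots+r_j)+4r_j\le24r_j.$$

Let $a=1-y_i$. If $a<2/r_n$, the claim is immediate. Otherwise choose $j$ with $2/r_j\le a<4/r_j$. Since $y$ is nonincreasing, $(s-i+1)r_j^{-2}\le576r_j^2$. Hence $(s-i+1)a^4\le576\cdot256<20^4$.

(iii) Repeated use of Lemma 2.3 gives $\dot E(y)=\sum_{j=1}^n(a_j(y)-b_j(y))$, where

$$b_j(y)=e^{-r_j}\prod_{i<j}\exp\big(E^{i+1}(y^i)-50\big),\qquad a_j(y)=b_j(y)\,e^{v_{j,s}(y^j)}.$$

On $\Omega_t$, each factor in the product is at most $100$, so $b_j\le100^{j-1}e^{-r_j}$. Each map $y\mapsto y^i$ is nonexpansive, and $\sum_{i\ge2}20/r_i=10$. Thus $\log a_j$ and $\log b_j$ are $11$-Lipschitz on $\Omega_t$.

If $a_j(y)=b_j(y)$, the $j$th term contributes at most $0$ to $\dot E(y)-\dot E(y')$. Otherwise it contributes at most

$$e^{11}\big((a_j-b_j)(y)+2b_j(y)\big)\|y-y'\|.$$

In that case $v_{j,s}(y^j)>0$, so $1-y_s\ge1-y^j_s>1/r_j$. The sum of $b_j(y)$ over these indices is therefore at most

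$$(1-y_s)^{18}\sum_{j\ge1}100^{j-1}e^{-r_j}r_j^{18}\lesssim(1-y_s)^{18}.\qquad∎$$

**Lemma 3.2.** *The functions $G_t$ and $A_t$ take values in $(0,1]$. They are jointly continuous, convex in $y$ and nondecreasing in $t$. Moreover:*

*(i) $\log G_t$ is $250$-Lipschitz;*

*(ii) $G_t(y)\gtrsim(1-y_s)^9$ for $y\in\Delta$ and $t>0$;*

*(iii) if $t<t'$ and $y\in\Omega_{t'}$, then*

$$A_{t'}(y)-A_t(y)=\int_t^{t'}\Big(\tfrac12G_\theta(y)^2-\tfrac18G_\theta(2y)^2\Big)d\theta.$$

*Proof.* The window $\{n+1\}$ gives $G_t\ge1/(n+2+c_0)$, and windows with $b>2n+1$ give less. So $G_t$ is a positive maximum over a fixed finite family, and the first assertions follow.

(i) Let $I$, of length $k$, attain $G_t(y)$. Then $\ell_I(y)<1$. Let $I'$ have the same left endpoint and length $2k$. The average of $y$ over $I'$ is at most its average over $I$, so

$$1-\ell_{I'}(y)\ge1-\frac{1+(2k)^{-1/8}}{1+k^{-1/8}}\ge\frac{k^{-1/8}}{25}.$$

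Also $q_{I'}\le q_I+2k\le5q_I$. Hence $G_t(y)\ge1/(125\sqrt k\,q_I)$. Since $\ell_I$ has norm at most $2/\sqrt k$,

$$G_t(y')\ge G_t(y)\,(1-250\|y-y'\|).$$

Subdividing the segment between two points proves (i).

(ii) Suppose $a=1-y_s>0$. Take the window that starts at $s$ and has length $k=\lceil(2/a)^8\rceil$. Then $\ell_I(y)\le(1+a/2)(1-a)\le1-a/2$ and $q_I(t)\le2k+c_0$.

(iii) Let $\theta\le t'$, so that $y\in\Omega_\theta$. Suppose a window satisfies $b+k+c_0-\theta\le(k+c_0)/2$. By Lemma 3.1(ii), every $i\in I$ has

$$1-y_i\le24(k+c_0)^{-1/4}\le\tfrac12k^{-1/8}.$$

Then $\ell_I(y)\ge1$, so this window does not attain $g(\theta,\kappa):=G_\theta(\kappa y)$ for any $\kappa\in[1,2]$.

The function $g$ is Lipschitz. At a point of differentiability, its derivatives agree with those of an active term $(1-\kappa\ell_I(y))/q$, where now $q=b+k+c_0-\theta$. Thus $\partial_\theta g=g/q$ and $g-\kappa\partial_\kappa g=1/q$. Consequently, almost everywhere,

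$$\kappa^{-3}\partial_\theta g=\kappa^{-3}g\,(g-\kappa\partial_\kappa g)=-\tfrac12\partial_\kappa(\kappa^{-2}g^2).$$

Integrate over $[t,t']\times[1,2]$. ∎

**Lemma 3.3.** *There is an absolute constant $\Lambda$ such that, if $t<t'$ and $Q(t',x)\le4$, then $Q(t,x)<Q(t',x)$ and*

$$\|y(t',x)-y(t,x)\|\le2\Lambda\,\big(Q(t',x)-Q(t,x)\big).\tag{5}$$

*Proof.* Put $D=h_{t'}-h_t$. For $y\in\Omega_{t'}$, the value $D(y)$ is the integral over $[t,t']$ of

$$\dot E_\theta(y)+\tfrac12G_\theta(y)^2-\tfrac18G_\theta(2y)^2 .$$

Since $G_\theta(2y)\le G_\theta(y)$, this integrand is at least $\dot E_\theta(y)+\frac38G_\theta(y)^2$. By Lemma 3.2(ii), it dominates the factor in Lemma 3.1(iii), up to a constant. By Lemma 3.2(i), both squared terms change by $O(G_\theta(y)^2\|y-y'\|)$ when $\|y-y'\|\le1$. Hence there is an absolute $\Lambda\ge1$ such that

$$D(y)>0,\qquad D(y)-D(y')\le\Lambda D(y)\|y-y'\|\tag{6}$$

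for all $y,y'\in\Omega_{t'}$ with $\|y-y'\|\le1$.

Now take $y=y(t,x)$ and $y'=y(t',x)$. Then $y'\in\Omega_{t'}$, and

$$Q(t',x)-Q(t,x)\ge D(y')>0.$$

The objective in (1) is $1$-strongly convex, which gives $\|y-y'\|^2\le D(y)-D(y')$.

It suffices to prove (5) for small $t'-t$, since the resulting inequalities can be summed over a partition. By uniform continuity of $E$ and $h$, we may then assume that $y\in\Omega_{t'}$ and $\|y-y'\|\le1/(2\Lambda)$. Now (6) yields $\|y-y'\|\le\Lambda D(y)$ and $D(y)\le2D(y')$. This proves (5). ∎

**Lemma 3.4.** *The mapping (2) is pseudomonotone and $\Lambda_1$-Lipschitz on $\mathbb R^d$, where $\Lambda_1=\max\{19,1+6\Lambda\}$. It has a zero of norm at most $\sqrt n$. If $\tau(x)<n$, then $\|F(x)\|\ge1/51$.*

*Proof.* The function $Q$ is continuous and nondecreasing in $t$, so

$$\tau(x)>0\Rightarrow Q(\tau(x),x)\le4,\qquad\tau(x)<n\Rightarrow Q(\tau(x),x)\ge4.\tag{7}$$

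If $\|x\|^2\le\varrho$, then $\Phi=Q$ and $\sigma=0$. If $\|x\|^2\ge\varrho$, then $Q\ge8$ and $\tau(x)=0$. In particular, $\Phi=Q$ wherever $Q\le4$, and $\Phi\ge Q$ everywhere.

Each $\Phi(t,\cdot)$ is convex, because it is a convex nondecreasing function of the two convex functions $Q(t,\cdot)$ and $\|\cdot\|^2$.

*Pseudomonotonicity.* Suppose $\langle F(x),x'-x\rangle\ge0$, and put $t=\tau(x)$, $t'=\tau(x')$. By convexity, $\Phi(t,x')\ge\Phi(t,x)$.

If $t'>t$, then (7) and Lemma 3.3 give $\Phi(t,x')<4\le\Phi(t,x)$, a contradiction. If $t'<t$, then (7) gives $\Phi(t',x)\le4\le\Phi(t',x')$. Thus $\Phi(t',x)\le\Phi(t',x')$ in all possible cases, including $t'=t$. Convexity now gives $\langle F(x'),x'-x\rangle\ge0$.

*Lipschitz continuity.* Let $x,x'$ lie in the ball $\|\cdot\|^2\le\varrho$, with $\delta=\|x-x'\|$ and $t=\tau(x)\le t'=\tau(x')$. If $t=t'$, Lemma 2.3 gives $\|F(x)-F(x')\|\le\delta$. Otherwise $\|\nabla_xQ(t,x')\|\le\sqrt8$, and

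$$Q(t',x')\le4\le Q(t,x)\le Q(t,x')+3\delta+\delta^2/2.$$

Applying (5) at $x'$ gives $\|F(x)-F(x')\|\le(1+6\Lambda)\delta+\Lambda\delta^2$. Subdividing the segment removes the quadratic term.

For $\|x\|^2\ge\varrho$ we have $F=\nabla_x\Phi(0,\cdot)$, so it remains to bound the Lipschitz constant of this gradient. With $y=y(0,x)$ and $\sigma$ evaluated at $t=0$, it equals

$$(x-Uy)+\sigma\,(x+Uy).$$

Since $Q(0,x)\le\frac12\|x\|^2+2$, it equals $2x$ when $\|x\|^2\ge5\varrho$. On the ball $\|x\|^2\le5\varrho$, the gradient $x+Uy$ of $\|x\|^2-Q(0,x)$ has norm at most $4\sqrt\varrho$. So $\sigma$ is $(4/\sqrt\varrho)$-Lipschitz there, and the Lipschitz constant is at most $1+2+16$.

*Existence of a zero.* Let $y^*$ minimize $h_n$ on $\Delta$. Then $Q(n,Uy^*)\le h_n(1,\dots,1)\le3$. Thus $\tau(Uy^*)=n$ and $F(Uy^*)=0$.

*The norm bound.* If $\|x\|^2\ge\varrho$, then (2) gives $\|F(x)\|\ge4$. Otherwise let $t=\tau(x)<n$ and $y=y(t,x)$, so that $F(x)=x-Uy$. We have $y\in\Omega_t$, either by (7) or because $E_0\le1$.

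Take $y'$ from Lemma 3.1(i). Then $Q(t,Uy')\le h_t(y')\le3$, and

$$1\le Q(t,x)-Q(t,Uy')\le\langle F(x),x-Uy'\rangle\le\|F(x)\|\,(\|F(x)\|+50).\qquad∎$$

For $m\le n$, define $F^{[m]}$ by Steps 3 and 4, with the minimum in (1) restricted to points satisfying $y_i=0$ for $i>m$. This mapping depends on $U$ only through $u_1,\dots,u_m$.

**Lemma 3.5.** *Let $p$ be an integer with $0\le p\le n-B$. Suppose that $\|x\|^2>5\varrho$, or that $\langle u_i,x\rangle\le1/n$ for all $i>p$. Then $F(x)=F^{[p+B]}(x)$ and $\|F(x)\|\ge1/51$.*

*Proof.* In the first case, both mappings equal $2x$. In the second, put $m=p+3\cdot10^6$.

We first show that $Q(m,x)>4$. Otherwise $y=y(m,x)$ lies in $\Omega_m$, and Lemma 3.1(ii) gives $y_i\ge1/2$ for $p<i\le p+100$. Then $\|x-Uy\|^2\ge100(1/2-1/n)^2>8$, a contradiction. Hence $\tau(x)<m$, and Lemma 3.4 gives the norm bound.

Next fix any $t\le m$, and let $y=y(t,x)$. We claim that $y_i=0$ for $i>m+24$.

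For $a\in\{0,24\}$, let $y^{(a)}\in\Delta$ be obtained by setting the coordinates after $m+a$ to zero. This does not change $E_t$. Since $1/n-\langle u_i,x\rangle\ge0$ on these coordinates, optimality in (1) gives

$$\tfrac12\sum_{i>m+a}y_i^2\le A_t(y^{(a)})-A_t(y).\tag{8}$$

Put $w=1/(m+2+c_0-t)\le1/24$. Windows ending after $m+a$ have $q_I(t)\ge1/w+a$, and all other windows are unaffected. Using also the window $\{m+1\}$, we find for $1\le\kappa\le2$ that

$$G_t(\kappa y^{(a)})\le\max\Big\{G_t(\kappa y),\frac w{1+aw}\Big\},\qquad G_t(\kappa y)\ge w(1-4y_{m+1}).$$

For $a=0$, inequality (8) now gives $\frac12y_{m+1}^2\le\frac38\cdot4wy_{m+1}$, so $y_{m+1}\le3w$. It follows that

$$G_t(\kappa y)\ge w(1-12w)\ge\frac w{1+24w}.$$

For $a=24$, the right side of (8) is therefore nonpositive. This proves the claim.

Since $m+24=p+B$, the restricted and unrestricted problems have the same value and minimizer for every $t\le m$. Both values exceed $4$ for $t\ge m$. They therefore give the same $\tau(x)$ and the same vector (2). ∎

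**Theorem 3.6.** *There are absolute constants $c,K>0$ with the following property. Let $N\ge1$, $L,R>0$, $\dim H\ge KN^5$ (possibly infinite), $C=H$ and $x^0\in H$. For every $N$-evaluation method there is a mapping $F$ satisfying B1–B3 such that*

$$\mathbb P\Big(\|F(\hat x)\|\ge\frac{cLR}{\sqrt N}\Big)\ge\frac9{10}.$$

*By Lemma 2.4, the optimal worst-case residual in such a space is therefore of order $LR/\sqrt N$.*

*Proof.* Put $n=(N+1)B$ and $d=101n^5$. First consider the mapping (2) on $\mathbb R^d$, with a uniformly random orthonormal frame $u_1,\dots,u_n$.

Simulate the method as follows. For $k=0,\dots,N-1$, answer its query $z^k$ by $F^{[(k+1)B]}(z^k)$. Call its output $z^N$. Then each $z^k$ depends only on the seed and on $u_1,\dots,u_{kB}$.

Conditionally on these, each $u_i$ with $i>kB$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality,

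$$\mathbb P\big(\|z^k\|^2\le5\varrho,\ \langle u_i,z^k\rangle>1/n\big)\le\frac{5\varrho n^2}{d-n}.$$

There are at most $n^2$ such pairs $(k,i)$, and $\varrho\le2n$. So with probability at least $9/10$, none of these events occurs.

In that case, Lemma 3.5 shows inductively that the simulation coincides with the true run, and that $\|F(z^N)\|\ge1/51$. By averaging, some fixed frame gives this conclusion with probability at least $9/10$ over the seed.

For general $H$, identify $\mathbb R^d$ with a fixed subspace, and let $P$ be the orthogonal projection onto it. With $a=R/\sqrt n$, use the mapping

$$x\longmapsto\frac{La}{\Lambda_1}\,F\Big(\frac{P(x-x^0)}a\Big).\tag{9}$$

Lemma 3.4 gives B1 and B2, and B3 holds because $P$ has finite rank. One evaluation of (9) amounts to one evaluation of (2). Since $n\le2BN$, the theorem holds with $c=1/(51\Lambda_1\sqrt{2B})$ and $K=101(2B)^5$. ∎

**Corollary 3.7.** *In the same dimensions and with the same probability, the following lower bounds hold, with an absolute constant $c'>0$.*

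*(i) For $C=H$ and pseudomonotone $L$-Lipschitz mappings with a zero within distance $R$, whose values are nondegenerate segments outside the solution set, $\operatorname{res}(\hat x)\ge c'LR/\sqrt N$. This holds even if each evaluation returns the whole segment.*

*(ii) For mappings satisfying B1–B3, with $C$ the ball of radius $4R$ about $x^0$ and $\hat x\in C$,*

$$\sup_{z\in C}\langle F(\hat x),\hat x-z\rangle\ge c'LR^2/\sqrt N.$$

*Proof.* (i) Replace the mapping $F$ of Theorem 3.6 by $x\mapsto\{aF(x):\frac12\le a\le1\}$. This preserves pseudomonotonicity, the Lipschitz bound and the information in each answer. It halves the residual.

(ii) Work before scaling, where $C$ has centre $0$ and radius $4\sqrt n$. With $\xi=P\hat x$, the supremum equals $\langle F(\xi),\xi\rangle+4\sqrt n\,\|F(\xi)\|$. If $\|\xi\|\ge\sqrt n$, the first term is nonnegative by (2). Otherwise it is at least $-\sqrt n\,\|F(\xi)\|$. After the scaling (9), the supremum is thus at least $3R\|F(\hat x)\|$, and Theorem 3.6 applies. ∎

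## 4 CONCLUSIONS

In sufficiently high dimension, reaching residual $\varepsilon$ for a Lipschitz pseudomonotone variational inequality takes $\Theta(L^2R^2/\varepsilon^2)$ evaluations in the worst case, as $\varepsilon/(LR)\to0$. The projection and contraction step underlying [1] already has this complexity. Anchoring, inertia, adaptive steps and randomization can improve its dimension-free guarantee by at most a constant factor.

Our constant $c$ is very small, and we have not optimized the dimension $KN^5$. The bound counts evaluations of the cost mapping. It makes no claim about fixed dimension or about the number of projections.

## REFERENCES

[1] The source paper, on an approximate projection algorithm for common solutions of multivalued variational inequality and fixed point problems (assumptions A1–A4, Algorithm 3.1, Theorem 3.6).

[2] P. N. Anh, T. V. Thang, H. T. C. Thach, Halpern projection methods for solving pseudomonotone multivalued variational inequalities in Hilbert spaces, *Numer. Algorithms* 87 (2021), 335–363.

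[3] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekon. Mat. Metody* 12 (1976), 747–756.

[4] B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.* 35 (1997), 69–76.

[5] C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* 60 (2015), 277–310.

[6] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *COLT* (2020).

[7] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML* (2021).

[8] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020), 71–120.

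[9] O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *COLT* (2020).

[10] M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin, Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators, arXiv:2611.20296 (2026).

[11] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015), 1–14.

[12] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *NeurIPS* (2016).

[13] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017, Chapter 12.

[14] J. M. Danskin, The theory of max-min, with applications, *SIAM J. Appl. Math.* 14 (1966), 641–664.
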